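# A Short Derivation of the Conditional Pairwise Error Probability for BPSK over the Laplace Noise Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sphere bounds evaluate a code through its error probability on spheres around the transmitted signal. For BPSK over the additive white Laplace noise (AWLN) channel with fair tie-breaking, Pan and Mow found a closed form for the pairwise error probability (PEP) conditioned on the $L_1$-norm $r$ of the noise. Their proof computes a Laplace transform as a multiple integral and inverts it by residues. This paper gives an elementary proof consisting of a four-term identity, a translation of a simplex, and one integral of a polynomial. It covers every block length $n\ge2$, every Hamming distance $1\le d\le n$, and every $r>0$. The Pan–Mow expression is recovered term by term for $d<n$ and $r\ge d$. For $r<d$ the probability is zero, and for $d=n$ the expression needs one more term, which we supply. For $r>d$, we also reduce it to a sum of $d$ terms.

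**Index Terms.** Laplace noise, pairwise error probability, sphere bound, importance sampling, uniform spacings.

## I. Introduction

The word error rate (WER) of a block code can rarely be computed exactly, so it is usually bounded or simulated. Both approaches benefit from conditioning on the size of the noise. The sphere bound of Herzberg and Poltyrev [2], for example, applies the union bound on each sphere around the transmitted signal; related bounds are surveyed in [3]. Its input is the pairwise error probability (PEP) conditioned on the sphere. For Gaussian noise, this is the relative area of a spherical cap.

On the additive white Laplace noise (AWLN) channel, the decoding metric is a sum of clipped noise samples, and the decision boundary is in general not a hyperplane. The unconditional PEP is given in [4], [5]. The conditional problem was treated by Pan and Mow [1], whose paper has two theorems. The first identifies the importance sampling (IS) distribution of minimum variance. It follows from Jensen's inequality and is an instance of a known result on stochastic simulation [6, Lemma 1]. The second, their main technical result, is a closed form for the PEP conditioned on the $L_1$-sphere. Their sphere bound and asymptotic IS gain for the AWLN channel both rest on it.

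The proof in [1] is the only proof of this closed form that we know of. It derives a joint conditional density and integrates out the clipped coordinates. It then writes the Laplace transform of the remaining sum as a multiple integral, evaluates two of the integrations, and states the outcome of the rest. Finally, it inverts the transform using the residue theorem and Jordan's lemma, and integrates the resulting density.

We work directly on a simplex instead. Combining inclusion–exclusion with the volumes of translated simplices is a classical method, going back at least to Fisher [7] and Stevens [8]; see also [9, Ch. I] and [10]. A close relative of our problem is the length covered by random arcs on a circle [11], which is a sum of clipped uniform spacings without random signs. What we add is an expansion that treats the signs and the clipping together, and whose terms are those of the Pan–Mow formula.

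The paper makes three contributions, all for unit-energy BPSK, fair tie-breaking, block length $n\ge2$, and Hamming distance $1\le d\le n$.

1. We give a short proof of [1, Theorem 2]. It uses no transform, no complex analysis, and no lemma from [1].
2. We cover every radius $r>0$. The expression in [1] is stated without restrictions. We prove it for $d<n$ and $r\ge d$, show that neither condition can simply be dropped, and give the correct value in the remaining cases.
3. For $r>d$, we reduce the fourfold sum to a combination of $d$ terms whose weights do not depend on $n$ or $r$.

Section II sets up the notation. Section III includes the standard argument for the optimal IS distribution, so that both theorems of [1] are covered. Section IV contains the new proof and its consequences. Section V gives examples, and Section VI concludes.

## II. Preliminaries

Write $x_+=\max(x,0)$ and $x_+^k=(x_+)^k$, and take $0^0=1$. The step function $H(x)$ equals $0$, $1/2$, and $1$ for $x<0$, $x=0$, and $x>0$, respectively.

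### A. AWLN Channel

The received vector is $\mathbf Y=\mathbf x+\mathbf Z$, where $\mathbf x\in\{-1,1\}^n$ and the $Z_i$ are independent with probability density function (p.d.f.) $e^{-|z|/\alpha}/(2\alpha)$. Take two codewords at Hamming distance $d$. After permuting and reflecting coordinates, the transmitted signal is $(-1,\dots,-1)$ and its competitor differs from it in the first $d$ positions. Maximum-likelihood decoding (MLD) prefers the competitor when

$$
\Delta_d=\sum_{i=1}^d\big(|Z_i-2|-|Z_i|\big)=2(d-S)
$$

is negative, where

$$
S=\sum_{i=1}^d c(Z_i),\qquad c(z)=\min(z_+,2).
$$

As in [1], a tie counts as an error with probability $1/2$. The conditional PEP, written there as $\Pr(\Delta_d<0\mid\|\mathbf Z\|_1=r)$, is therefore

$$
P_d(r)=E\big[H(S-d)\,\big|\,\|\mathbf Z\|_1=r\big].\tag{1}
$$

For $n=1$ it is simply $H(r-1)/2$, and we assume $n\ge2$ from now on.

The p.d.f. of $\mathbf Z$ depends only on $\|\mathbf z\|_1$. Hence, given $\|\mathbf Z\|_1=r$, the vector $\mathbf U=(|Z_1|,\dots,|Z_n|)$ is uniform on the simplex

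$$
\mathcal U_r=\{\mathbf u\in[0,\infty)^n: u_1+\dots+u_n=r\},
$$

and the signs of the $Z_i$ are fair, mutually independent, and independent of $\mathbf U$.

### B. Uniform Distribution on a Simplex

Let $\mathbf V$ be uniform on $\mathcal U_1$. We need two standard facts.

*Translation.* Let $J\subseteq\{1,\dots,n\}$ have indicator vector $\mathbf e_J$, and put $y=r-2|J|$. The part of $\mathcal U_r$ where $u_i\ge2$ for all $i\in J$ equals $2\mathbf e_J+y\,\mathcal U_1$ if $y>0$, and has measure zero otherwise. Its relative volume is thus $(y_+/r)^{n-1}$. If $\chi_i$ denotes the indicator of $\{U_i\ge2\}$, then for every bounded measurable $\phi$,

$$
E\Big[\phi(\mathbf U)\prod_{i\in J}\chi_i\Big]=r^{1-n}\,y_+^{n-1}\,E\big[\phi(2\mathbf e_J+y\mathbf V)\big].\tag{2}
$$

*Partial sums.* Put $B_k=V_1+\dots+V_k$, so that $B_0=0$ and $B_n=1$. By symmetry, the sum of any $k$ coordinates of $\mathbf V$ has the law of $B_k$. Taking partial sums maps $\mathcal U_1$ affinely and bijectively onto $\{0\le b_1\le\dots\le b_{n-1}\le1\}$. For $0<k<n$, the variable $B_k$ is therefore distributed as the $k$-th smallest of $n-1$ independent uniform points in $[0,1]$. Its p.d.f. on $[0,1]$ is

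$$
\beta_k\,t^{k-1}(1-t)^{n-k-1},\qquad \beta_k=\frac{\Gamma(n)}{\Gamma(k)\Gamma(n-k)}.\tag{3}
$$

## III. Optimal IS Distribution

This section concerns an arbitrary memoryless continuous channel and is independent of the rest of the paper. The argument is the usual completion of the square, for which we claim no novelty.

Let $I(\mathbf Y)$ indicate a decoding error, and let $R=w(\mathbf Y)$ be a real statistic with p.d.f. $g$. Put $\theta(r)=E[I(\mathbf Y)\mid R=r]$, so that the WER is $P_e=\int\theta g$. Call a p.d.f. $q$ *admissible* if, almost everywhere, it is positive where $\theta g>0$ and zero where $g=0$.

An IS sample is produced by drawing $R$ from $q$, drawing $\mathbf Y$ from its original conditional law given $R$, and recording $I(\mathbf Y)g(R)/q(R)$. It has mean $P_e$ and second moment $\int\theta g^2/q$, where integrals with denominator $q$ are taken over $\{q>0\}$. Let $\hat P_e$ be the average of $N$ independent samples.

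**Theorem 1** ([1, Theorem 1]; see also [6, Lemma 1]). *Suppose that $P_e>0$, and let $C=\int\sqrt\theta\,g$. Up to null sets, the unique admissible p.d.f. minimizing $\operatorname{Var}[\hat P_e]$ is $g^\star=\sqrt\theta\,g/C$.*

*Proof.* Expanding the square and using $\int q=1$ gives

$$
N\operatorname{Var}[\hat P_e]=\int\frac{\theta g^2}{q}-P_e^2=C^2-P_e^2+\int\frac{(\sqrt\theta\,g-Cq)^2}{q}.
$$

The last integral is nonnegative, and it vanishes exactly when $q=g^\star$ almost everywhere. ∎

## IV. Conditional PEP and Sphere Bound for the AWLN Channel

In this section, we prove the closed form for (1) and then draw two consequences.

### A. Conditional PEP

**Theorem 2** ([1, Theorem 2], with the boundary cases completed). *Consider unit-energy BPSK over the AWLN channel with fair tie-breaking, and let $n\ge2$ and $1\le d\le n$. If $0<r<d$, then $P_d(r)=0$. If $r\ge d$, then*

$$
\begin{aligned}
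P_d(r)={}&\frac{r^{1-n}}{2^d}\sum_{d_0=1}^{\min(d,n-1)}\binom d{d_0}\frac{\Gamma(n)}{\Gamma(d_0)\Gamma(n-d_0)}\sum_{d_2=0}^{d-d_0}\binom{d-d_0}{d_2}\sum_{m=0}^{n-d_0-1}\binom{n-d_0-1}{m}\\
&\quad\cdot\sum_{l=0}^{d_0}\binom{d_0}{l}\frac{(-1)^{n+d_0-1-m-l}}{n-1-m}\Big[(\overline x-2l)_+^{n-1}-(\overline x-2l)^m(\underline x-2l)_+^{n-1-m}\Big]\\
&+\frac{r^{1-n}}{2^d}\sum_{d_2=0}^d\binom d{d_2}\,\overline x_+^{\,n-1}H(-\underline x)+\varepsilon,
\end{aligned}\tag{4}
$$

*where $\overline x=r-2d_2$ and $\underline x=d-2d_2$. Here $\varepsilon=0$ if $d<n$, while for $d=n$,*

$$
\varepsilon=\frac{r^{1-n}}{2^n}H(r-n)\sum_{l=0}^n(-1)^l\binom nl(r-2l)_+^{n-1}.
$$

*Proof.* Condition throughout on $\|\mathbf Z\|_1=r$. Since $S\le r$, the case $r<d$ is immediate. Let $r\ge d$.

*Step 1: Expand.* Write $\delta_a$ for the unit mass at $a$. Given $\mathbf U$, only the signs are random, so the $c(Z_i)$ are independent with laws

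$$
\tfrac12\big(\delta_0+\delta_{\min(U_i,2)}\big)=\tfrac12\big(\delta_0+\delta_{U_i}+\chi_i\delta_2-\chi_i\delta_{U_i}\big).\tag{5}
$$

Convolve these $d$ laws by choosing one of the four terms from each. Let $J$ be the set of positions whose chosen term contains $\chi_i$, and $K$ the set of positions whose chosen term contains $\delta_{U_i}$. Each pair $J,K\subseteq\{1,\dots,d\}$ occurs exactly once, so

$$
E[H(S-d)\mid\mathbf U]=2^{-d}\sum_{J,K}(-1)^{|J\cap K|}\,H\Big(2|J\setminus K|+\sum_{i\in K}U_i-d\Big)\prod_{i\in J}\chi_i.
$$

*Step 2: Translate.* Take the expectation of each term using (2). Replacing $\mathbf U$ by $2\mathbf e_J+y\mathbf V$ turns the argument of $H$ into $y\sum_{i\in K}V_i-(d-2|J|)$. Hence

$$
P_d(r)=\frac{r^{1-n}}{2^d}\sum_{J,K}(-1)^{|J\cap K|}\,T_{|K|}\big(d-2|J|,\ r-2|J|\big),\tag{6}
$$

where $T_k(x,y)=y_+^{n-1}E[H(yB_k-x)]$. Only arguments with $x\le y$ occur, because $r\ge d$.

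*Step 3: Integrate.* Since $B_0=0$ and $B_n=1$,

$$
T_0(x,y)=y_+^{n-1}H(-x),\qquad T_n(x,y)=y_+^{n-1}H(y-x).
$$

For $0<k<n$, the p.d.f. (3), scaled by $y$, and the binomial theorem give

$$
\begin{aligned}
T_k(x,y)&=\beta_k\int_{x_+}^{y_+}t^{k-1}(y-t)^{n-k-1}\,dt\\
&=\beta_k\sum_{m=0}^{n-k-1}\binom{n-k-1}{m}\frac{(-1)^{n-k-1-m}}{n-1-m}\big[y_+^{n-1}-y^m x_+^{n-1-m}\big].
\end{aligned}
$$

This also holds for $y\le0$, when all three expressions vanish.

Finally, there are $\binom d{d_0}\binom{d-d_0}{d_2}\binom{d_0}{l}$ pairs $(J,K)$ with $|K|=d_0$, $|J\setminus K|=d_2$, and $|J\cap K|=l$. Each contributes $(-1)^lT_{d_0}(\underline x-2l,\overline x-2l)$ to the sum in (6). The terms with $0<d_0<n$ form the first two lines of (4), those with $d_0=0$ form the sum in its third line, and those with $d_0=n$ form $\varepsilon$. ∎

For $d<n$, formula (4) is the expression in [1, Theorem 2]. There, $x_+^k$ is written as $x^kH(x)$, and $(\overline x-2l)^{n-1}$ is factored out of the bracket. We keep this factor inside to avoid dividing by zero when $\overline x=2l$.

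### B. Reduced Form and Sphere Bound

The symmetric form (6) exposes a cancellation that is hard to see in (4). If $2|J|>d$, then $T_{|K|}$ does not depend on $K$, and the signs $(-1)^{|J\cap K|}$ sum to zero. To describe the remaining terms, let $\kappa_k(j)$ be the Krawtchouk number, that is, the coefficient of $t^k$ in $(1-t)^j(1+t)^{d-j}$.

**Corollary 1.** *Under the assumptions of Theorem 2, for $r>d$,*

$$
P_d(r)=r^{1-n}\sum_{i=0}^{d-1}a_{d,i}\binom{n-1}{i}(r-d)^{n-1-i},\tag{7}
$$

*where the weights*

$$
a_{d,i}=2^{-d}\sum_{j=0}^{\lfloor d/2\rfloor}\binom dj H(d-2j)\,(d-2j)^i\sum_{k=i+1}^{d}\kappa_k(j)\tag{8}
$$

*do not depend on $n$ or $r$.*

*Proof.* See the Appendix. ∎

The sphere bound of [1] follows in the usual way.

**Corollary 2** ([1, Corollary 1]). *Let a binary linear code of length $n\ge2$ have $A_d$ codewords of weight $d$. With unit-energy BPSK over the AWLN channel and MLD with uniform tie-breaking,*

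$$
P_e\le\int_0^\infty\min\Big(1,\sum_{d=1}^nA_dP_d(r)\Big)\frac{r^{n-1}e^{-r/\alpha}}{\Gamma(n)\alpha^n}\,dr,
$$

*where $P_d(r)$ is given by Theorem 2.*

*Proof.* A competitor that is less likely than the transmitted word is never selected, and one that ties with it is selected with probability at most $1/2$. By the union bound, the minimum in the integrand bounds the error probability given $\|\mathbf Z\|_1=r$. The other factor is the p.d.f. of $\|\mathbf Z\|_1$, which is a sum of $n$ independent exponential variables of mean $\alpha$. ∎

## V. Examples

This section checks the formulas in small cases and shows why Theorem 2 treats $r<d$ and $d=n$ separately.

### A. Small Distances

Formula (8) gives $a_{1,0}=a_{2,0}=a_{2,1}=1/2$. Thus

$$
P_1(r)=\frac12\Big(1-\frac1r\Big)^{n-1}\quad(r>1),\qquad P_2(r)=\frac{(r-2)^{n-2}(r+n-3)}{2r^{n-1}}\quad(r>2).
$$

The first value is the conditional probability that $Z_1>1$, as it should be.

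For $n=2$ and $r=3$, the second value is $1/3$, which can be confirmed directly. With probability $1/4$ both noise samples are positive, and an error then occurs almost surely. With probability $1/2$ exactly one is positive, and an error then requires a tie, which has conditional probability $1/3$. The total is $\frac14+\frac12\cdot\frac13\cdot\frac12=\frac13$.

### B. Boundary Cases

In the last example, where $n=d=2$ and $r=3$, the expression printed in [1] equals $1/4$. Its sum over $m$ is empty when $d_0=n$, so it omits $\varepsilon=1/12$. The case $d=n$ arises for every code that contains the all-ones word.

For $n=2$, $d=1$, and $r=1/2$, the printed expression equals $-1/2$, whereas $P_1(1/2)=0$. The condition $r\ge d$, which is implicit in the limits of the last integral in the appendix of [1], must therefore be imposed when the formula is used.

## VI. Conclusion

We have given an elementary proof of the Pan–Mow formula for the conditional PEP of BPSK over the AWLN channel with fair tie-breaking, and have completed it for $r<d$ and $d=n$. The proof also explains the shape of the formula. Three of its four sums count the terms obtained by expanding (5), and the fourth is the binomial expansion of a beta integral. For $r>d$, the same expansion gives the reduced form (7). The argument uses the piecewise linearity of the Laplace metric, and we make no claim about the conditional PEP for other generalized Gaussian channels.

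## Appendix: Proof of Corollary 1

Fix $J$ in (6), and put $j=|J|$, $x=d-2j$, and $y=r-2j$, so that $y-x=r-d>0$. The signs $(-1)^{|J\cap K|}$ over all $K$ of size $k$ add up to $\kappa_k(j)$. The sum over $K$ is therefore

$$
W_j=\sum_{k=0}^d\kappa_k(j)\,T_k(x,y).
$$

Setting $t=1$ in the generating polynomial shows that $\sum_k\kappa_k(j)=0$ for $j\ge1$. There are three cases.

If $2j>d$, then $x<0$ and $T_k=y_+^{n-1}$ for every $k$. Hence $W_j=0$.

If $2j=d$, then $x=0$, so $T_0=y^{n-1}/2$ and $T_k=y^{n-1}$ for $k\ge1$. Subtracting the constant $y^{n-1}/2$ from every $T_k$ leaves $W_j$ unchanged, and so

$$
W_j=\tfrac12(r-d)^{n-1}\sum_{k=1}^d\kappa_k(j).
$$

If $2j<d$, then $0<x<y$. The event $B_k>x/y$ means that fewer than $k$ of the $n-1$ uniform points lie in $[0,x/y]$. Hence, for $0\le k\le n$,

$$
T_k(x,y)=\sum_{i=0}^{k-1}\binom{n-1}{i}x^i(r-d)^{n-1-i}.
$$

After exchanging the sums over $k$ and $i$, the last two cases can both be written as

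$$
W_j=H(d-2j)\sum_{i=0}^{d-1}\binom{n-1}{i}(d-2j)^i(r-d)^{n-1-i}\sum_{k=i+1}^d\kappa_k(j).
$$

Substituting into $P_d(r)=2^{-d}r^{1-n}\sum_j\binom djW_j$ gives (7) and (8). ∎
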